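\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Singularities Without a Penalty:\\ The Exact Minimax Risk of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regular model of dimension $d$ has generalisation error $d/(2n)$. Singular learning theory gives Bayesian learning the same bound at each fixed truth, but the bound is not uniform near the singularities. Watanabe and Amari asked whether it holds at every true parameter, and treated a network with one hidden unit and one output. We study the question for linear networks of any size. It then asks whether the minimax risk of estimating a $p\times q$ matrix of rank at most $r$ in unit Gaussian noise equals the dimension of the model. Over the complex numbers we prove that it does, for all $p$, $q$ and $r$. Over the reals the minimax risk is exactly $r(p+q-r)$ once $\max(p,q)-r$ exceeds an absolute constant, and it is strictly larger for five small shapes. An explicit spectral estimator attains the value and is strictly below it at every matrix. For Bayesian learning with Gaussian weights, a hidden layer of width above $\min(p,q)$ gives the regular error up to $O(n^{-2})$, uniformly over all truths. A bottleneck can destroy this guarantee in arbitrarily high dimension.
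\end{abstract}

\part{Foundations}

\section{Introduction}

A linear network computes a matrix whose rank is at most the width $r$ of its narrowest layer. The $p\times q$ matrices of rank exactly $r$ form a manifold of dimension $d=r(p+q-r)$. At a fixed point of that manifold the classical theory applies, and efficient learning from $n$ samples has generalisation error $d/(2n)$ to first order. At a fixed matrix of lower rank the Fisher information degenerates. There the Bayes error is $\lambda/n$, with a learning coefficient $\lambda\le d/2$ \citep{AW05,W09}.

Neither statement covers a true matrix with singular values of order $n^{-1/2}$, which the data can only just detect. \citet{WA03} asked whether a singular model can stay at or below the regular error in this intermediate regime too. Two effects compete in it. As a singular value $\theta$ tends to zero, the curvature of the model grows like $\theta^{-2}$, and this raises the error. The volume of the model also collapses, and this allows shrinkage to lower the error at the same order.

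\paragraph{The minimax value.} We show that the regular error can be met at every true parameter at once, at finite sample size and with no remainder (Theorem~\ref{thm:main}). For complex weights this holds for all sizes. For real weights it holds for all but finitely many pairs $(p-r,q-r)$. To our knowledge, the minimax risk was not previously known for any $1\le r<\min(p,q)$.

\paragraph{Bayesian learning.} With one hidden layer and Gaussian weights, a single hidden unit beyond $\min(p,q)$ makes the posterior mean minimax to first order (Theorem~\ref{thm:spare}). This can fail in a bottleneck. For five small real shapes, no learner at all meets the regular error (Theorem~\ref{thm:fail}).

\paragraph{Reading guide.} The central step is the risk identity of Lemma~\ref{lem:identity}. The complex case follows from it and eigenvalue interlacing. Section~\ref{sec:real} controls the extra term that appears over the reals. Section~\ref{sec:spare} needs only Section~\ref{sec:setup}.

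\paragraph{Notation and conventions.} We write $|\cdot|$ for the Frobenius norm, $M^*$ for the adjoint and $x_+=\max(x,0)$. In Section~\ref{sec:real}, $C$ is an absolute constant whose value may change between occurrences.

\section{Background: two lines of work}

\paragraph{Singular learning theory.} \citet{AW05} computed the learning coefficient of linear networks with one hidden layer. \citet{F99} showed that maximum likelihood is worse than regular at their singularities. For one hidden unit and one output, \citet{WA03} found that the Bayes error stays below the regular error when there are at least four inputs, and that it can exceed it with fewer. \citet{NW07} identified variational Bayes in linear networks with James--Stein shrinkage of the leading singular values, and examined its error near the singularities.

\paragraph{Matrix denoising.} The closest earlier work is \citet{DG14}. They bounded the minimax risk over real matrices of rank at most $r$ from below by $d-r$. When $p,q,r$ grow proportionally, they showed that singular value thresholding comes within a factor of at most three of this bound. For fixed $r$ and $p,q\to\infty$, the optimal shrinker of \citet{SN13} and \citet{GD17} matches $d$ to leading order. At finite size, with $q\ge p+2$, the estimator of \citet{EM72} has risk at most $d+(p-r)(p-r+1)$ \citep{MS22}. Theorem~\ref{thm:main} removes the factor in the proportional regime, and replaces the limit by an equality.

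\paragraph{Relationship to Stein's method.} We use the unbiased risk estimate of \citet{S81} and its form for spectral estimators \citep{S74,CST13}. \citet{S74} also proposed an estimator with an interaction between every pair of singular values. Ours keeps only the pairs that straddle the rank constraint. The cancellation behind its risk identity is the one that turns the radial Laplacian into a Hamiltonian of the type studied by \citet{C71}, whose pair potential vanishes for complex matrices.

On the Bayesian side, \citet{MK15} proved minimaxity for an improper superharmonic prior on matrices, and \citet{CW26} study the minimaxity of priors induced by ReLU networks. Our lower bound for small shapes follows the second-order method of \citet{L80} and \citet{B81}.

\section{Setup and notation}\label{sec:setup}

\paragraph{From regression to a matrix.} Suppose $y_t=W_0x_t+\xi_t$ for $t\le n$, with standard Gaussian noise and whitened inputs, $\sum_tx_tx_t^*=nI$. The statistic $Y=n^{-1/2}\sum_ty_tx_t^*$ is sufficient, and
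\[
Y=W+Z,\qquad W=\sqrt n\,W_0 .
\]
The field is $\R$ (put $\beta=1$) or $\C$ (put $\beta=2$). The $\beta pq$ real coordinates of $Z$ are independent standard normals. After transposing if necessary, $p\le q$. A linear network of any depth realises exactly the matrices of rank at most $r$, where $r\le p$ is its smallest layer width. Put
\[
a=p-r,\qquad b=q-r,\qquad k=q-p,\qquad d=\beta r(p+q-r)=\beta(pq-ab).
\]
The risk of an estimator $\delta$ and the minimax risk are
\[
R(W,\delta)=\E|\delta(Y)-W|^2,\qquad R^\star=\inf_\delta\ \sup_{\rank W\le r}R(W,\delta).
\]
Estimators may have any rank, as posterior means do. On an isotropic test input, the predictor $\delta/\sqrt n$ has Kullback--Leibler error $R(W,\delta)/(2n)$. The regular error therefore corresponds to risk $d$. For $r=p$ it is classical that $R^\star=d$.

\paragraph{Stein's formula.} For $\delta(Y)=Y-G(Y)$ with $G$ sufficiently regular, integration by parts gives
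\begin{equation}\label{eq:stein}
R(W,\delta)=\E\,S(Y),\qquad S=\beta pq+|G|^2-2\dv G .
\end{equation}
A posterior mean has $G=-\nabla\log m$, where $m$ is the marginal density of $Y$. In that case $G$ is smooth and its derivative grows at most quadratically. So \eqref{eq:stein} applies, with
\begin{equation}\label{eq:bayes}
S=\beta pq+2\Delta m/m-|\nabla\log m|^2 .
\end{equation}

\paragraph{Spectral fields.} Write $Y=U\diag(\sigma_l)V^*$ and $s_l=\sigma_l^2$. Almost surely $s_1>\dots>s_p>0$. In singular value coordinates, Lebesgue measure has Jacobian
\[
J=\prod_l\sigma_l^{\kappa+1}\prod_{l<l'}(s_l-s_{l'})^\beta,\qquad \kappa=\beta(k+1)-2 .
\]
Let $G=U\diag(\gamma_l/\sigma_l)V^*$, where each $\gamma_l$ is a function of $(s_1,\dots,s_p)$. Then $\dv G=J^{-1}\sum_l\partial_{\sigma_l}(J\gamma_l/\sigma_l)$, and hence
\begin{equation}\label{eq:sure}
S=\beta pq+\sum_l\Big(\frac{\gamma_l^2-2\kappa\gamma_l}{s_l}-4\frac{\partial\gamma_l}{\partial s_l}\Big)-4\beta\sum_{l<l'}\frac{\gamma_l-\gamma_{l'}}{s_l-s_{l'}} .
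\end{equation}

From now on $i$ runs over the \emph{leading} indices $1,\dots,r$, and $j$ runs over the \emph{trailing} indices $r+1,\dots,p$. We write $N=\sum_js_j$.

\begin{definition}[The split estimator]\label{def:est}
Let $h=\kappa_+$. Let $\eta=4$ over $\R$ and $\eta=0$ over $\C$. Put
\[
u_{ij}=s_i-s_j,\qquad \phi_{ij}=\frac1{u_{ij}+\eta},\qquad A_i=\sum_j\phi_{ij},\qquad B_j=\sum_i\phi_{ij}.
\]
The \emph{split estimator} is $\widehat W=Y-U\diag(\gamma_l/\sigma_l)V^*$, where
\[
\gamma_i=h+2\beta s_iA_i,\qquad \gamma_j=s_j(1-2\beta B_j).
\]
\end{definition}

Thus a leading singular value is multiplied by $1-h/s_i-2\beta A_i$, and a trailing one by $2\beta B_j$.

\part{The minimax value}

\paragraph{Reach.} This part applies to linear networks of every depth, since it uses only the rank constraint. It places no bound on the true matrix and assumes no gap between its singular values.

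\section{The regular risk is attainable}

\begin{theorem}[Exact minimax risk]\label{thm:main}
There is an absolute constant $b_0$ with the following property. Let $1\le r<p\le q$. Then $R^\star\ge d$, and for every $W$ of rank at most $r$:
\begin{enumerate}
\item[(a)] over $\C$, $R(W,\widehat W)<d$;
\item[(b)] over $\R$, $R(W,\widehat W)<d$ if $q-r\ge b_0$;
\item[(c)] over $\R$, $R(W,\widehat W)\le d+37(a+b)\le(1+37/r)\,d$ in all cases.
\end{enumerate}
In cases (a) and (b), therefore, $R^\star=d$ and the split estimator is minimax.
\end{theorem}

\begin{proof}[Sketch]
Over $\C$, the quantity $S-d$ reduces to $N-2ab$ plus a nonpositive term. The rank constraint forces $\E N<2ab$. Over $\R$, a sum over straddling pairs remains, and we show that the deficit $ab-\E N$ pays for it. The full proof occupies \S\ref{sec:proof} and Section~\ref{sec:real}.
\end{proof}

\paragraph{Three readings of the theorem.} \emph{As a learning curve.} In cases (a) and (b), the best worst-case generalisation error is exactly $d/(2n)$. \emph{As a limit.} Parts (b) and (c) give $R^\star/d\to1$ as $q\to\infty$, uniformly in $p$ and $r$. So the asymptotic lower bound of \citet{DG14} is sharp at every rank fraction and aspect ratio. \emph{As an information inequality.} The Bayes risk of a prior equals $\beta pq-\E|\nabla\log m|^2$. In cases (a) and (b), a random matrix of rank at most $r$ plus Gaussian noise therefore has Fisher information at least $\beta ab$, the codimension of the model.

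\subsection{The lower bound, the risk identity and the complex case}\label{sec:proof}

\paragraph{Lower bound.} Choose a local parametrisation $\psi$ of the rank-$r$ manifold near $0\in\R^d$, with $\psi'(0)$ an isometry. The matrices $t\psi(v/t)$ have rank $r$. As $t\to\infty$, the differences $t\psi(v/t)-t\psi(0)$ converge to $\psi'(0)v$, uniformly for bounded $v$. Fix a compactly supported prior on $v$. By dominated convergence, its Bayes risk converges to the Bayes risk in the Gaussian location model on $\R^d$. The supremum of the latter over such priors is $d$. Hence $R^\star\ge d$.

\begin{lemma}[Risk identity]\label{lem:identity}
For every matrix $W$,
\[
R(W,\widehat W)-d=\E\Big[N-\beta ab-h^2\sum_i\frac1{s_i}+\sum_{i,j}e_{ij}\Big],
\]
where
\[
e_{ij}=4\beta(2-\beta)(s_i+s_j)\phi_{ij}^2+4\beta^2\eta\,\phi_{ij}(A_i-B_j)+4\beta\eta\,(\gamma_j-\gamma_i)\frac{\phi_{ij}}{u_{ij}} .
\]
In particular, $e_{ij}=0$ over $\C$.
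\end{lemma}

\begin{proof}
\emph{Step 1 (Stein's formula applies).} Let $\omega=\sigma_r-\sigma_{r+1}$. On the set $\{\omega>0\}$, the field $G$ is the gradient of
\[
\tfrac12N+\tfrac h2\sum_i\log s_i+\beta\sum_{i,j}\log(u_{ij}+\eta).
\]
This function is analytic and symmetric in each of two separated groups of eigenvalues of $YY^*$, so it is smooth in $Y$.

The functions $|G|^2J$, $|\dv G|\,J$ and $|G|J/\omega$ are bounded by polynomials in $|Y|$. To see this, note that the difference quotients within a group have no poles of their own, by Step~2. Over $\R$ we have $\phi_{ij}\le1/4$, and $J$ cancels $1/u_{ij}$ and $1/\omega$. The terms $1/\sigma_i$ and $1/s_i$ occur only when $h>0$, and then $J$ contains $\sigma_i^2$. Over $\C$ we have $1/\sigma_i\le1/\omega$ and $\sigma_i\phi_{ij}\le1/\omega$, and $J$ contains $\omega^2$.

Now integrate by parts after multiplying $G$ by $\min(1,(\omega/t-1)_+)$ and by a cutoff at infinity. The function $\omega$ is Lipschitz, so the gradient of the first factor is $O(\omega^{-1}\mathbf 1\{\omega\le2t\})$. Dominated convergence removes both cutoffs and gives \eqref{eq:stein}.

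\emph{Step 2 (the terms of \eqref{eq:sure}).} Within the two groups,
\[
\frac{\gamma_i-\gamma_{i'}}{s_i-s_{i'}}=-2\beta\sum_j(s_j-\eta)\phi_{ij}\phi_{i'j},\qquad
\frac{\gamma_j-\gamma_{j'}}{s_j-s_{j'}}=1-2\beta\sum_i(s_i+\eta)\phi_{ij}\phi_{ij'} .
\]
For a straddling pair we use $1/u_{ij}=\phi_{ij}+\eta\phi_{ij}/u_{ij}$. The following five lines are the contributions of the leading indices, the trailing indices, the leading pairs, the trailing pairs and the straddling pairs:
\begin{align*}
&\sum_i\Big[\frac{h^2-2\kappa h}{s_i}+4\beta(h-\kappa-2)A_i+4\beta^2s_iA_i^2+8\beta s_i\sum_j\phi_{ij}^2\Big],\\
&\sum_j\Big[s_j(1-2\beta B_j)^2-(2\kappa+4)(1-2\beta B_j)+8\beta s_j\sum_i\phi_{ij}^2\Big],\\
&4\beta^2\sum_j(s_j-\eta)\Big(B_j^2-\sum_i\phi_{ij}^2\Big),\\
&-2\beta a(a-1)+4\beta^2\sum_i(s_i+\eta)\Big(A_i^2-\sum_j\phi_{ij}^2\Big),\\
&-4\beta\sum_i(hA_i+2\beta s_iA_i^2)+4\beta\sum_js_j(B_j-2\beta B_j^2)+4\beta\eta\sum_{i,j}(\gamma_j-\gamma_i)\frac{\phi_{ij}}{u_{ij}} .
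\end{align*}

\emph{Step 3 (cancellation).} The terms in $s_iA_i^2$, $s_jB_j^2$ and $s_jB_j$ cancel. The terms linear in $A_i$ and $B_j$ with constant coefficients cancel because $\sum_iA_i=\sum_jB_j$. The constants add up to $-(2\kappa+4)a-2\beta a(a-1)=-2\beta ab$. Finally, $h^2-2\kappa h=-h^2$ and $\beta pq=d+\beta ab$. What remains is the stated expression.
\end{proof}

The rank of $W$ enters only through the next lemma.

\begin{lemma}[The deficit]\label{lem:deficit}
Let $\rank W\le r$. On the same probability space as $Y$ there are a standard Gaussian $a\times b$ matrix $Z_2$ and an independent positive definite $r\times r$ matrix $K$ with the following properties. Let $w_1\ge\dots\ge w_a$ be the squared singular values of $Z_2$, and put $D=|Z_2|^2-N$.
\begin{enumerate}
\item[(a)] $s_{r+l}\le w_l$ for $l\le a$, and $s_i\ge\lambda_i(K)$, the $i$th largest eigenvalue of $K$.
\item[(b)] $D>0$ almost surely, and $\E N=\beta ab-\E D$.
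\item[(c)] Over $\R$, for $0<\eps<1/3$,
\[
\E D\ge(1-3\eps)\,ab\,\mu,\qquad\text{where }\mu=\E\min\{\tr(K+4I)^{-1},\eps\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate on the left so that the last $a$ rows of $W$ vanish. Then rotate on the right, by a unitary matrix that depends only on the first $r$ rows of $Y$, to obtain
\[
\widetilde Y=\begin{pmatrix}T&0\\ Z_1&Z_2\end{pmatrix}.
\]
Here $T$ is $r\times r$ and almost surely invertible. The blocks $Z_1$ and $Z_2$ are standard Gaussian, and $T,Z_1,Z_2$ are independent. Put $K=T^*T+Z_1^*Z_1$. The diagonal blocks of $\widetilde Y^*\widetilde Y$ are $K$ and $Z_2^*Z_2$, so Cauchy interlacing gives (a).

Let $P$ be the projection onto the span of the first $r$ columns of $\widetilde Y$. Then
\[
\sum_is_i\ge|P\widetilde Y|^2=\tr K+\tr(Z_2^*Z_1K^{-1}Z_1^*Z_2).
\]
Since $D=\sum_is_i-\tr K$, this proves (b).

Over $\R$, let $z^\top$ be the first row of $Z_1$. Averaging the last display over $Z_2$, and using the symmetry between the rows of $Z_1$, gives
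\[
\E D\ge ab\,\E\big[z^\top(K+4I)^{-1}z\big]=ab\,\E\frac{\xi}{1+\xi}.
\]
Here $\xi=z^\top Qz$, and $Q=(K-zz^\top+4I)^{-1}$ is independent of $z$. Put $\nu=\min(\tr Q,\eps)$ and $\xi'=\nu\xi/\tr Q\le\xi$. Given $Q$, the variable $\xi'$ has mean $\nu$ and second moment at most $3\nu^2$. Also $\xi/(1+\xi)\ge\xi'-\xi'^2$. Hence $\E D\ge(1-3\eps)ab\,\E\nu$. Since $Q\succeq(K+4I)^{-1}$, we have $\E\nu\ge\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The two lemmas give
\[
R(W,\widehat W)=d-\E D-4k^2\,\E\sum_is_i^{-1}<d.\qedhere
\]
\end{proof}

\subsection{Worked example: complex $2\times2$ matrices}

Take $p=q=2$, $r=1$ and $W=0$, so that $d=6$. The variables $s_2$ and $u=s_1-s_2$ are independent, with densities proportional to $e^{-s_2}$ and $u^2e^{-u/2}$. Thus $\E s_2=1$, $\E u=6$, $\E u^{-1}=1/4$ and $\E u^{-2}=1/8$. Maximum likelihood has risk $\E s_1=7$. Direct computation gives the split estimator the risk
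\[
\E\big[(s_2+u)(1-4/u)^2+16s_2/u^2\big]=5 .
\]
Lemma~\ref{lem:identity} gives the same value, $6+\E s_2-2$.

\section{The real case}\label{sec:real}

In this section $\beta=1$, $\eta=4$ and $h=(k-1)_+$. Put
\[
\mathcal E=\sum_{i,j}e_{ij},\qquad x=\sum_i\frac1{s_i+4}.
\]
Lemmas~\ref{lem:identity} and~\ref{lem:deficit} give
\begin{equation}\label{eq:budget}
R(W,\widehat W)-d\le\E\big[\mathcal E-D-h^2x\big],\qquad x\le\tr(K+4I)^{-1}.
\end{equation}
We prove two deterministic bounds on $\mathcal E$. The first holds for every spectrum. The second is sharper, and needs the trailing spectrum to resemble pure noise.

\subsection{A bound for every spectrum}

Fix a pair $(i,j)$, and abbreviate $\phi=\phi_{ij}$, $u=u_{ij}$ and $t=A_i+B_j$. We have
\[
\gamma_j-\gamma_i=s_j(1-2t)-h-2uA_i,\qquad u\phi=1-4\phi\in(0,1).
\]
Substituting these and $s_i=s_j+u$ into the definition of $e_{ij}$, and bounding $4u\phi^2$ by $4\phi$, gives
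\begin{equation}\label{eq:pair}
e_{ij}\le4\phi(1-4t)+8\phi^2\Big[s_j+2\,\frac{s_j(1-2t)-h}{1-4\phi}\Big].
\end{equation}
Since $t\ge2\phi$, the bracket is at most $3s_j$. If $t\ge3/4$, both terms are nonpositive. Therefore
\begin{equation}\label{eq:active}
e_{ij}\le(4\phi_{ij}+24s_j\phi_{ij}^2)\,\mathbf 1\{A_i+B_j<3/4\}.
\end{equation}

\begin{lemma}[Global bound]\label{lem:global}
If $s_{r+1}\le w$, then
\[
\mathcal E\le3a+14w\qquad\text{and}\qquad\mathcal E\le C(w+b)^2\min(x,1).
\]
\end{lemma}

\begin{proof}
Call a pair active if $A_i+B_j<3/4$. We may assume that some pair is active. Among the indices that occur in active pairs, let $i_0$ have the smallest $s_i$ and let $j_0$ have the largest $s_j$. Every active pair satisfies $\phi_{ij}^2\le\phi_{i_0j}\phi_{ij_0}$. Summing over active pairs therefore gives
\[
\sum\phi_{ij}^2\le A_{i_0}B_{j_0}\le9/16,\qquad\sum\phi_{ij}\le3a/4 .
\]
With \eqref{eq:active}, this proves the first bound.

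The first bound implies the second when $x\ge1$. It also implies it when $s_r<2w$, since then $x\ge1/(2w+4)$. If $s_r\ge2w$, then $s_j\phi_{ij}\le1$ and $\phi_{ij}\le2/(s_i+4)$, so $\mathcal E\le56ax$.
\end{proof}

We use the standard facts that $\E\sqrt{w_1}\le\sqrt a+\sqrt b$, and that a $1$-Lipschitz function of a standard Gaussian matrix has variance at most $1$ and Gaussian tails \citep{DS01}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
These facts give $\E w_1\le2(a+b)+1$. By \eqref{eq:budget} and Lemma~\ref{lem:global}, the excess risk is at most $3a+14\,\E w_1\le37(a+b)$. The last inequality of (c) follows from $d=r(a+b+r)$.
\end{proof}

\subsection{A sharper bound for typical spectra}

Put $\tau=(\sqrt a+\sqrt b)^2\in[b,4b]$ and $\Gamma=ab+h^2$. We have $\Gamma\ge a^2-ab+b^2-2b$. The form $a^2-ab+b^2$ is at least $3b^2/4$, and it is also at least $(a+b)^2/4\ge\tau^2/16$. For $b\ge8$, therefore,
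\begin{equation}\label{eq:Gamma}
\Gamma\ge b^2/2,\qquad\Gamma\ge\tau^2/16-2b .
\end{equation}

\begin{lemma}[Cost of one leading value]\label{lem:local}
Let $\eps>0$ be sufficiently small, and let $b$ be sufficiently large in terms of $\eps$ alone. Suppose that
\[
s_{r+1}\le\tau+\eps b,\qquad\sum_js_j^2\ge ab(a+b)-2\eps b^3 .
\]
Then every leading index $i$ satisfies
\[
\sum_je_{ij}\le\Big(\frac{27}{32}+C\eps\Big)\frac{\Gamma}{s_i+4}.
\]
\end{lemma}

\begin{proof}
Put $\bar s=\tau+2\eps b$, and note that $s_j\le5b$ for every $j$.

\emph{Step 1 (values above the noise).} Suppose $s_i+4\ge\bar s$. Then $\phi_{ij}\le1/(\eps b)$, so $s_j\phi_{ij}\le5/\eps$ and $(s_i+4)\phi_{ij}=1+s_j\phi_{ij}\le6/\eps$. By \eqref{eq:active},
\[
\sum_je_{ij}\le\frac{Cb}{\eps^2(s_i+4)} .
\]
By \eqref{eq:Gamma}, this suffices for large $b$. From now on $s_i+4<\bar s$. We may also assume $A_i<3/4$, since otherwise every $e_{ij}$ is nonpositive.

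\emph{Step 2 (a lower bound on $A_i$).} Let $L=\{j:\phi_{ij}\ge\eps\}$, so that $|L|\le1/\eps$. For $j\in L$ put $y_j=4\phi_{ij}\in(0,1)$, and let $M=\sum_{j\in L}y_j$.

For $0\le z<1$ we have $1/(1-z)\ge1+4z^2$, because $1-(1-z)(1+4z^2)=z(1-2z)^2$. Hence
\[
\phi_{ij}\ge\frac1{\bar s-s_j}\ge\frac1{\bar s}+\frac{4s_j^2}{\bar s^3},
\]
and the right side is at most $5/\bar s$. Using this bound outside $L$ and the exact values on $L$ gives
\[
A_i\ge\frac a{\bar s}+\frac4{\bar s^3}\sum_js_j^2+\frac M4-\frac5{\eps\bar s}.
\]
Since $h+2a\ge a+b-1$, the hypotheses yield\[
1-\frac h{\bar s}-2A_i\le\Big(1-\frac{a+b}\tau-\frac{8ab(a+b)}{\tau^3}\Big)-\frac M2+C\eps .
\]
Put $v=2\sqrt{ab}/(a+b)\in(0,1]$. The expression in parentheses equals $v(1+v^2)/(1+v)^3$. This is at most $1/4$, because $(1+v)^3-4v(1+v^2)=(1-v)(1+3v^2)$. Thus
\begin{equation}\label{eq:force}
1-h/\bar s-2A_i\le\tfrac14-\tfrac12M+C\eps .
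\end{equation}

\emph{Step 3 (close pairs).} Let $j\in L$. The bracket in \eqref{eq:pair} is affine in $s_j$ with a nonpositive constant term. Its positive part therefore does not decrease when $s_j$ is replaced by $\bar s$. Using $t\ge A_i+y_j/4$ and \eqref{eq:force}, we find that the bracket is at most
\[
\bar s\,\frac{(c-M-2y_j)_+}{1-y_j},\qquad c=\tfrac32+C\eps\le2 .
\]
For $0<y<1$ we have the three inequalities
\[
M(c-2y-M)_+\le\tfrac14(c-2y)_+^2,\qquad c-2y\le c(1-y),\qquad y(c-2y)\le c^2/8 .
\]
Together they give $My(c-M-2y)_+/(1-y)\le c^3/32$. Since $8\phi_{ij}^2=y_j^2/2$ and $\sum_{j\in L}y_j=M$, the bracket terms with $j\in L$ add up to at most $\bar sc^3/64$.

\emph{Step 4 (the total).} The first terms of \eqref{eq:pair} add up to at most $4A_i\le3$. The bracket terms with $j\notin L$ add up to at most $24\cdot5b\cdot\eps A_i\le90\eps b$. Hence
\[
\sum_je_{ij}\le(27/512+C\eps)\,\bar s .
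\]
By \eqref{eq:Gamma}, $\bar s^2\le(16+C\eps)\Gamma$. Since $s_i+4<\bar s$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Fix $\eps\le1/100$ so small that Lemma~\ref{lem:local} applies with $27/32+C\eps\le0.9$. Each requirement on $b$ below depends only on this $\eps$.

\paragraph{The typical event.} Define an event that depends only on $Z_2$:
\[
\mathcal G=\Big\{w_1\le\tau+\eps b,\quad\sum_lw_l^2\ge ab(a+b)-\eps b^3\Big\}.
\]
The norms $\sqrt{w_1}$ and $(\sum_lw_l^2)^{1/4}$ are $1$-Lipschitz in $Z_2$. The second has fourth moment $ab(a+b+1)$, so its mean is within $C$ of the fourth root of that number. For large $b$, failure of $\mathcal G$ therefore requires one of the two norms to differ from its mean by at least $\eps\sqrt b/C$. Gaussian concentration gives $\Pr(\mathcal G^c)\le Ce^{-\eps^2b/C}$.

\paragraph{On the typical event.} We claim that on $\mathcal G$,
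\begin{equation}\label{eq:good}
\mathcal E\le\eps D+0.9\,\Gamma\min(x,\eps).
\end{equation}
Lemma~\ref{lem:global} gives $\mathcal E\le73b$. This proves \eqref{eq:good} if $D\ge73b/\eps$. It also proves it if $x\ge\eps$ and $b$ is large, because $\Gamma\ge b^2/2$. In the remaining case, Lemma~\ref{lem:deficit}(a) gives
\[
\sum_js_j^2\ge\sum_lw_l^2-2w_1D\ge ab(a+b)-\eps b^3-730\,b^2/\eps .
\]
For large $b$ the hypotheses of Lemma~\ref{lem:local} hold, and summing that lemma over $i$ gives \eqref{eq:good}.

\paragraph{Off the typical event.} We have $\min(x,1)\le\eps^{-1}\min\{\tr(K+4I)^{-1},\eps\}$, and $K$ is independent of $Z_2$. The second bound of Lemma~\ref{lem:global} therefore gives
\[
\E[\mathcal E\,\mathbf 1_{\mathcal G^c}]\le\frac C\eps\,\mu\,\E\big[(w_1+b)^2\mathbf 1_{\mathcal G^c}\big]\le\eps\mu .
\]
The last step holds for large $b$ by Cauchy--Schwarz, since $\E(w_1+b)^4\le Cb^4$.

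\paragraph{Conclusion.} Insert both bounds into \eqref{eq:budget}, and write $\Gamma=ab+h^2$. The terms in $h^2$ have a nonpositive sum, and $\E\min(x,\eps)\le\mu$. Lemma~\ref{lem:deficit}(c) now gives
\[
R(W,\widehat W)-d\le\big[-(1-\eps)(1-3\eps)+0.9+\eps\big]\,ab\,\mu<0 .
\]
No step restricted $r$, $a$ or $W$. This completes the proof of Theorem~\ref{thm:main}. \qed

\part{Bayesian learning and the limits of the result}

We return to the learner that \citet{WA03} considered, over the reals. Take one hidden layer of width $H$. Give the weights independent centred Gaussian priors, with variance $v_1$ in one layer and $v_2$ in the other. In the units of Section~\ref{sec:setup}, the prior is the law of
\[
W=\alpha X_1X_2,\qquad\alpha^2=nv_1v_2,
\]
where $X_1\in\R^{p\times H}$ and $X_2\in\R^{H\times q}$ are independent standard Gaussian matrices. Let $\delta_\alpha$ be the posterior mean.

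\paragraph{Reach.} The positive result holds for all $p$, $q$ and all $H>p$. The negative results concern rank one.

\section{One spare hidden unit}\label{sec:spare}

\begin{theorem}[Overparametrised networks]\label{thm:spare}
If $H\ge p+1$, then for every $W\in\R^{p\times q}$ and every $\alpha>0$,
\[
R(W,\delta_\alpha)<pq+\frac{2p}{\alpha^2}-\E|\delta_\alpha(Y)-Y|^2 .
\]
The generalisation error is therefore below $pq/(2n)+p/(v_1v_2n^2)$ at every true parameter.
\end{theorem}

\begin{proof}
Fix a row index $l$, and condition on the other $p-1$ rows of $X_1$. Their orthogonal complement in $\R^H$ has dimension at least two. Choose orthonormal vectors $f_1,f_2$ in it. Let $\xi_1,\xi_2$ be the coordinates of row $l$ of $X_1$ along these vectors, and put $g_1=X_2^\top f_1$ and $g_2=X_2^\top f_2$.

These four variables are independent standard Gaussians. They are independent of the conditioning and of all remaining coordinates of $X_1$ and $X_2$. They enter $W$ only through the term $\alpha(\xi_1g_1+\xi_2g_2)$ in row $l$. So $Y$ is the sum of this term and an independent matrix, which has a smooth positive density $m_l$.

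The term has characteristic function $(1+\alpha^2|t|^2)^{-1}$ on $\R^q$. Let $\Delta_l$ be the Laplacian in row $l$. Taking Fourier transforms gives
\[
(1-\alpha^2\Delta_l)\,m=m_l>0 .
\]
Summing over $l$ gives $\Delta m<pm/\alpha^2$. Now apply \eqref{eq:bayes}, with $\nabla\log m=\delta_\alpha-Y$.
\end{proof}

\begin{remark}[Predictive distributions]
Suppose the Bayes predictive density is used for a further whitened batch of $n'$ points. Its Kullback--Leibler risk is $\frac12\int_n^{n+n'}R_t\,dt/t$, where $R_t$ is the risk of the posterior mean at sample size $t$ \citep{BGX08}. By Theorem~\ref{thm:spare}, this is at most the regular value $\frac{pq}2\log(1+n'/n)$ plus $pn'/(v_1v_2n^2)$.
\end{remark}

\section{Where curvature wins}

\begin{theorem}[Two failures]\label{thm:fail}
Work over $\R$ with $r=1$ and $p\ge2$, so that $d=p+q-1$.
\begin{enumerate}
\item[(a)] If $(p,q)$ is $(2,2)$, $(2,3)$, $(3,3)$, $(3,4)$ or $(4,4)$, then $R^\star>d$.
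\item[(b)] If $H=1$ and $q\in\{p,p+1\}$, then some fixed $W$ of rank one satisfies
\[
\liminf_{\alpha\to\infty}R(W,\delta_\alpha)>d .
\]
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem~\ref{thm:main}(b) needs a condition on size. For large $p$, part (b) shows that the Gaussian weight prior misses a value that the split estimator attains. Both parts follow from one expansion.

\begin{lemma}[Second-order risk]\label{lem:second}
Let $g>0$ be smooth on $(0,\infty)$ and nondecreasing on $(0,1]$. Suppose $(\theta\partial_\theta)^l\log g$ is bounded for each $l\ge1$. Give $\theta\,\mathbf u\mathbf v^\top$ the possibly improper prior $g(\theta)\,d\theta\,d\mathbf u\,d\mathbf v$, with $\mathbf u,\mathbf v$ uniform on the unit spheres. Let $\delta_g$ be the posterior mean, and put $c(\theta)=a+b-\theta g'(\theta)/g(\theta)$. If $W$ has rank one and norm $\theta\ge1$, then
\[
R(W,\delta_g)=d+\frac{3ab+c^2-2(a+b-1)c-2\theta c'}{\theta^2}+O(\theta^{-3}).
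\]
The implied constant depends only on $p$, $q$ and the stated bounds.
\end{lemma}

\begin{proof}
The hypotheses give uniform polynomial bounds on ratios of values of $g$. Comparing the posterior tail with the posterior mass of $\{1\le\theta\le2\}$ shows that the posterior second moment is $O(1+|Y|^2)$. Hence $S=O(1+|Y|^2)$. We may therefore take $\theta$ large and discard the event $|Z|>\theta/4$, whose contribution is exponentially small. On its complement, $\sigma:=\sigma_1$ is comparable to $\theta$ and $\sigma_2\le\sigma/3$.

In this region we apply Laplace's method to the integral defining $m$. The exponent $\theta'\mathbf u^\top Y\mathbf v-\theta'^2/2$ is maximised at the top singular triple, which is unique up to a joint sign. Its negative Hessian has a block $1$ for $\theta'$, a block of determinant $\sigma^2(s_1-s_j)$ for each trailing $j$, and $k$ blocks equal to $\sigma^2$. Thus
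\[
m(Y)=\mathrm{const}\cdot e^{-N/2}\,g(\sigma)\,\sigma^{-b}\prod_j(s_1-s_j)^{-1/2}\,e^{\rho(Y)} .
\]
After rescaling by $\theta$, the large parameter is $\theta^2$. The matrix $Y/\theta$ ranges over a compact set on which the maximum is nondegenerate. The amplitude $g(\theta\,\cdot)/g(\theta)$ has uniformly bounded derivatives near the maximum, and the rest of the integral is exponentially smaller. The expansion can therefore be differentiated in $Y$, giving $\nabla^l\rho=O(\theta^{-2-l})$ for $l\le2$. By \eqref{eq:bayes}, $\rho$ changes $S$ by $O((1+N)\theta^{-3})$.

Without $\rho$, the field $-\nabla\log m$ is spectral, with
\[
\gamma_1=c(\sigma)+\sum_j\frac{s_j}{s_1-s_j},\qquad\gamma_j=s_j-\frac{s_j}{s_1-s_j}.
\]
Insert these into \eqref{eq:sure}, with $c=c(\sigma)$. Up to $O((1+N^2)\theta^{-4})$, the leading index, the trailing group and the straddling pairs contribute respectively
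\[
\frac{c^2-2(k-1)c-2\sigma c'}{s_1},\qquad N-2ab+\frac{2ab-2N}{s_1},\qquad\frac{4N-4ac}{s_1}.
\]
Since $|\sigma-\theta|\le|Z|$, we may evaluate $c$ and $c'$ at $\theta$ and obtain
\[
S-d=N-ab+\frac{2N+2ab+c^2-2(a+b-1)c-2\theta c'}{\theta^2}+O\big((1+|Z|^4)\theta^{-3}\big).
\]

It remains to expand $\E N$. In the notation of Lemma~\ref{lem:deficit}, $K$ is now a scalar. Put $\zeta=Z_2^\top Z_1$. The eigenvalue equation for $\widetilde Y^\top\widetilde Y$ reads
\[
D=s_1-K=\zeta^\top(s_1I-Z_2^\top Z_2)^{-1}\zeta .
\]
Since $\E|\zeta|^2=ab$, we get $\E N=ab-ab\,\theta^{-2}+O(\theta^{-3})$. Taking the expectation of $S-d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{(a)} For the five listed shapes, $\Lambda:=3ab-(a+b-1)^2$ is positive. Choose a smooth positive function $\chi$ on $\R$ that is nondecreasing on $(-\infty,0]$ and proportional to $e^{-2|t|}$ for large $|t|$. By making it constant on a long interval, arrange that $\Lambda\int\chi^2>4\int\chi'^2$.

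For $\ell\ge1$ put $g_\ell(\theta)=\theta\,\chi(\log(\theta/\ell))^2$. These functions are integrable, and they satisfy the hypotheses of Lemma~\ref{lem:second} uniformly in $\ell$. Here $c=a+b-1-2\chi'/\chi$, so the numerator in that lemma equals $\Lambda+4\chi''/\chi$.

Integrate $R-d$ against $g_\ell$. The range $\theta\le1$ has mass tending to zero as $\ell\to\infty$, and $R-d\ge-d$ there. The remainder in the lemma contributes $O(\ell^{-1}\int e^{-t}\chi^2\,dt)$. Hence
\[
\liminf_{\ell\to\infty}\int_0^\infty(R-d)\,g_\ell\,d\theta\ \ge\ \int(\Lambda\chi^2-4\chi'^2)\,dt>0 .
\]
Some proper prior therefore has Bayes risk above $d$, and so $R^\star>d$.

\emph{(b)} For $H=1$ the Gaussian weight prior has uniform singular vectors. Its singular value has density proportional to $\theta^{p-1}F(\theta/\alpha)$, where
\[
F(t)=\int_0^\infty z^{k-1}e^{-z^2/2-t^2/(2z^2)}\,dz .
\]
The function $F$ is decreasing. As $t\to0$ it has a finite limit if $k=1$, and it is asymptotic to $\log(1/t)$ if $k=0$. Hence $F(\theta/\alpha)/F(1/\alpha)\to1$ as $\alpha\to\infty$, and this ratio is $O(1+|\log\theta|)$ uniformly in $\alpha\ge2$.

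By dominated convergence, $\delta_\alpha\to\delta_g$ pointwise, with $g=\theta^{p-1}$. For this $g$ we have $c=b$, and Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:wa}
R(W,\delta_g)=d+\frac{b\,(2-k)}{\theta^2}+O(\theta^{-3}).
\end{equation}
For $k\le1$ and large $\theta$, this exceeds $d$. Fatou's lemma completes the proof.
\end{proof}

\part{Open problems and discussion}

\section{What remains open}

\paragraph{The exceptional real sizes.} We have not optimised $b_0$, and the proof gives a large value. Theorems~\ref{thm:main} and~\ref{thm:fail}(a) show that the set of pairs $(a,b)$ for which $R^\star>d$ at some rank is finite and nonempty. They do not identify it.

\paragraph{Gaussian weights at width $H\le p$.} The coefficient in \eqref{eq:wa} is negative exactly when $q-p\ge3$. At $p=1$ this is the four-input threshold of \citet{WA03}. The expansion controls only large $\theta$, so it does not decide which rectangular networks with $H\le p$ are minimax under the Gaussian prior. We have not treated Gaussian priors on deeper networks.

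\section{Discussion}

\paragraph{Curvature and volume.} Lemma~\ref{lem:second} puts numbers on the two effects of the introduction. Curvature costs $3ab/\theta^2$. The volume element $\theta^{a+b}\,d\theta$ allows a shrinkage gain of up to $(a+b-1)^2/\theta^2$. The gain is the larger of the two except at a few small sizes.

\paragraph{Closing.} That comparison concerns one large singular value. Lemma~\ref{lem:identity} replaces it by an exact identity for any number of singular values at any scale. Outside finitely many real pairs $(a,b)$, the singularities of a linear network add nothing to its worst-case error.

\end{document}
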